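\documentclass[11pt,fleqn]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\proof}{\emph{Proof.}\ \ }
\newcommand{\qed}{~~$\Box$}
\newcommand{\rz}{{\mathbb{R}}}
\newcommand{\qz}{{\mathbb{Q}}}
\newcommand{\zz}{{\mathbb{Z}}}
\newcommand{\bbb}{{\mathbb{B}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\class}{\mbox{$\Delta_2$P}}
\newcommand{\logclass}{\mbox{$\Theta_2$P}}

\begin{document}
\sloppy
\title{{\bf A dichotomy for uniqueness in\\ low-rank 0-1 programming problems}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Deineko, Klinz and Woeginger proved that it is {\class}-complete to decide whether a product or a ratio
of two linear 0-1 functions has a unique optimizer.
We settle this question for every continuous semialgebraic function and every rational function
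of a fixed number of affine 0-1 functions.
It is always polynomially solvable or {\class}-complete, and a decidable geometric condition
separates the two cases.
We also classify sums of many rational terms with coefficients written in unary.
In particular, for sums of ratios the question is {\class}-complete even if every coefficient is $0$ or $1$.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
Many nonlinear 0-1 programs depend on their variables only through a few affine functions.
Such a \emph{low-rank} program can be written as
\begin{equation}
\label{eq:low}
\min_{x\in\bbb^n}~~ F\Bigl(v_0+\sum_{i=1}^n x_iv_i\Bigr),
\end{equation}
where $\bbb=\{0,1\}$, the function $F$ is fixed, and the input consists of vectors
$v_0,\ldots,v_n\in\qz^k$ written in binary.
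The choice $F=y_1y_2$ gives the quadratic programs shown to be NP-hard by
Hammer, Hansen, Pardalos \& Rader \cite{HHPR}.
The choice $F=-y_1/y_2$ gives hyperbolic 0-1 programming, which is easy for positive denominators and
NP-hard in general; see Boros \& Hammer \cite{BH}.
For concave or quasi-concave $F$, one can solve (\ref{eq:low}) by listing the vertices of a zonotope;
see Allemand, Fukuda, Liebling \& Steiner \cite{AFLS} and Onn \& Rothblum \cite{OR}.

We consider two families of functions $F:D\to\rz$.
Let $\Omega\subseteq\rz^k$ be non-empty, open, convex and semialgebraic.
(All semialgebraic descriptions are taken to have rational coefficients.)
\begin{itemize}
\item[(C)] $F$ is continuous and semialgebraic, and $D=\Omega$.
\item[(R)] $F=p/q$ for polynomials $p$ and $q\ne0$ over $\qz$, and $D=\{y\in\Omega: q(y)\ne0\}$.
\end{itemize}
Family (C) allows absolute values, maxima, minima and roots, and family (R) allows poles.
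As is usual in hyperbolic programming, we only consider instances whose objective function is defined
on all of $\bbb^n$.

A second natural model adds up many terms of the same shape:
\begin{equation}
\label{eq:sum}
\min_{x\in\bbb^n}~~ \sum_{j=1}^J F\bigl(\ell_j(x)\bigr).
\end{equation}
Here $F$ is a fixed rational function, with $\Omega=\rz^k$.
The input is a list of affine maps $\ell_1,\ldots,\ell_J$, not necessarily distinct, whose coefficients
are integers written in \emph{unary}.
This covers quadratic programs and multiple-ratio hyperbolic programs \cite{BGP} with small coefficients.

\paragraph{Uniqueness of optimal solutions.}
The \emph{uniqueness question} asks whether a given instance has exactly one optimal solution.
Papadimitriou \cite{Papa} proved it {\class}-complete for the travelling salesman problem, for integer
programming and for the knapsack problem.
Its NP-hardness for quadratic and for hyperbolic 0-1 programs is due to Pardalos \& Jha \cite{PJ} and to
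Prokopyev, Huang \& Pardalos \cite{PHP}, respectively.
The work closest to ours is by Deineko, Klinz \& Woeginger \cite{DKW}, who obtained {\class}-completeness
for the product and for the ratio of two linear functions.
Their reductions are tailored to these two functions.
They also need large numbers, since both problems yield to dynamic programming when the coefficients are
small integers.

For quadratic programs with small coefficients, Yasuoka \cite{Yasuoka} showed that computing the optimal
value is complete for polynomial time with logarithmically many NP queries.
Uniqueness is less well understood in this range.
For instance, the question whether a graph has a unique maximum clique lies in the corresponding class
{\logclass} of decision problems, but is not known to be complete for it; see Buhrman \& Thierauf \cite{BT}.

\paragraph{Our results.}
For an integer $N\ge1$, we call a point $y\in D$ an \emph{$N$-pit} of $F$ if there is a direction
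$d\in\rz^k$ such that
\begin{equation}
\label{eq:pit}
y+td\in D \mbox{~~and~~} F(y+td)>F(y) \qquad\mbox{for all real $t$ with $1\le|t|\le N$.}
\end{equation}
Our main result (Theorem~\ref{th:main}) covers every function of type (C) or (R).
\emph{If $F$ has an $N$-pit for every $N$, then the uniqueness question for (\ref{eq:low}) is
{\class}-complete. Otherwise it is solvable in polynomial time.}
The product and the ratio of \cite{DKW} are two of the hard cases.
A rational function falls on the easy side exactly if it is quasi-concave.
In family (C) there are further easy functions, for which zonotope vertices do not suffice and a new
algorithm is needed.

For problem (\ref{eq:sum}) there are three cases (Theorem~\ref{th:sum}).
The uniqueness question is easy if $F$ is affine, equivalent to the unique maximum clique problem if $F$ is
any other polynomial, and {\class}-complete if $F$ is not a polynomial.
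From this we derive {\class}-completeness for sums of ratios with positive denominators and
with all coefficients in $\{0,1\}$ (Theorem~\ref{th:01}).

Section~\ref{sec:prel} collects our tools.
Sections~\ref{sec:hard} and~\ref{sec:easy} prove the two halves of the dichotomy, and
Section~\ref{sec:small} deals with small coefficients.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Technical preliminaries}
\label{sec:prel}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
The class {\class} consists of the problems decidable in polynomial time with an NP-oracle; in its subclass
{\logclass} only logarithmically many queries are permitted.
All our reductions are deterministic polynomial-time many-one reductions.
We start from the following result.

\begin{proposition}
\label{pr:krentel}
(Krentel \cite{Krentel})\\
It is {\class}-complete to decide whether a Boolean formula in $x_1,\ldots,x_n$ is satisfiable and has
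$x_n=1$ in its lexicographically largest satisfying assignment.
\qed
\end{proposition}

A \emph{cost circuit} is a circuit of NAND gates with $b$ distinct output gates.
These give the binary digits of a cost $h\in\{0,\ldots,M-1\}$, where $M=2^b$.

\begin{lemma}
\label{le:circuit}
It is {\class}-hard to decide whether a cost circuit has a unique input of minimum cost, even for circuits
with at most two such inputs.
\end{lemma}
\proof
Take a formula as in Proposition~\ref{pr:krentel} and modify it to accept the zero vector as well.
This does not change the answer.
Introduce a new variable $z$ and put
\[ h(x,z)=2^{n+1}-1-2\sum_{i=1}^n2^{n-i}x_i-zx_n \]
for satisfying $x$, and $h(x,z)=2^{n+1}$ for all other $x$.
In a minimizer, $x$ is the lexicographically largest satisfying assignment.
If $x_n=1$ then $z=1$ is forced, and if $x_n=0$ then $z$ is free.
\qed

\bigskip
We translate a cost circuit with $G$ gates into linear equations in the standard way.
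Create a 0-1 variable for every input and every gate, and a further 0-1 slack variable $s_j$ for every gate $j$.
Let $\xi$ be the vector of all these variables.
If gate $j$ has inputs $u,u'$ and output $u''$, put
\[ R_j(\xi)=u+u'+2u''+s_j-3. \]
Given $u$ and $u'$, the equation $R_j=0$ has exactly one 0-1 solution $(u'',s_j)$, and in this solution $u''=1-uu'$.
Call $\xi$ \emph{valid} if all $R_j$ vanish.
The valid vectors thus correspond bijectively to the inputs of the circuit.
With $o_0,\ldots,o_{b-1}$ denoting the variables of the output gates, we define
\begin{equation}
\label{eq:EHQ}
H=\sum_{l=0}^{b-1}2^lo_l,\qquad E=\sum_{j=1}^G4^{j-1}R_j,\qquad Q=H+M\sum_{j=1}^GR_j^2.
\end{equation}
Every 0-1 vector $\xi$ has $0\le H<M$ and $|E|<4^G$, and on valid vectors $H$ equals the cost.
As $|R_j|\le3$, the integer $E(\xi)$ is zero exactly if $\xi$ is valid.
The minimizers of the quadratic function $Q$ are exactly the valid vectors of minimum cost.

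We also need some facts from real algebraic geometry in fixed dimension.

\begin{proposition}
\label{pr:real}
(See Bochnak, Coste \& Roy \cite{BCR} and Basu, Pollack \& Roy \cite{BPR})\\
Fix a first-order formula $\varphi(\omega;a)$ over the ordered field $\rz$ with rational coefficients,
where $\omega$ and $a$ are tuples of variables. Let $X_a=\{\omega:\varphi(\omega;a)\}$.
\begin{itemize}
\item[(a)] The formula $\varphi$ is equivalent to a quantifier-free formula.
\item[(b)] The number of connected components of $X_a$ is bounded independently of $a$.
\item[(c)] Given rational tuples $a_1,\ldots,a_s$, one can list in polynomial time all truth vectors
$(\varphi(\omega;a_1),\ldots,\varphi(\omega;a_s))$ that occur for real $\omega$.
\item[(d)] Given a rational tuple $a$ for which $X_a$ has non-empty interior, one can find a rational point
of $X_a$ in polynomial time.
\end{itemize}
Moreover, a semialgebraic function on an open set is continuously differentiable on a dense open
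semialgebraic subset.
\qed
\end{proposition}

Part (c) is the enumeration of realizable sign conditions, applied after (a).
For (d), use (a) to describe the projection of the interior of $X_a$ to the first coordinate, find a
rational number in it by root isolation, substitute this number, and repeat with the next coordinate.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Hardness of low-rank programming}
\label{sec:hard}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
We begin with the upper bound, which extends the binary search argument of \cite{Papa,DKW}.
We then show how pits lead to hardness.

\begin{lemma}
\label{le:containment}
The uniqueness questions for (\ref{eq:low}) and (\ref{eq:sum}) belong to {\class}.
\end{lemma}
\proof
Fix a quantifier-free description of the graph of $F$ and substitute a rational point $y\in D$.
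Then $F(y)$ is a root of one of the resulting non-zero univariate polynomials, since otherwise the
description would hold on a whole interval.
So the objective values in (\ref{eq:low}) are roots of integer polynomials of bounded degree and polynomial
bit size.
Those in (\ref{eq:sum}) are rationals of polynomial bit size.
By the standard bounds on the size and separation of roots \cite{BPR}, there is a polynomially bounded $B$
such that all values lie in $[-2^B,2^B]$ and distinct values differ by at least $2^{-B}$.

Values can be compared with rational numbers in polynomial time.
Hence binary search with an NP-oracle finds a rational $c$ with $c^*\le c<c^*+2^{-B}$, where $c^*$ is the optimum.
One more query tells whether two different vectors have value at most $c$.
\qed

\begin{lemma}
\label{le:smooth}
Suppose that $F$ has an $N$-pit for every $N$.
Then for every $N$ it has an $N$-pit near which $F$ is continuously differentiable with non-zero gradient.
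\end{lemma}
\proof
We first find an $N$-pit $y'$ such that $F$ is not constant on any neighborhood of $y'$.
For type (R) every pit will do, since $F$ is a non-constant rational function.
For type (C), take a $(2N+1)$-pit $y$ with direction $d$.
Let $\tau$ be the largest number in $[0,1]$ with $F(y+\tau d)\le F(y)$, and put $y'=y+\tau d$.
Then $\tau<1$, and $F$ is not constant near $y'$.
Since $1\le|t|\le N$ implies $1\le|\tau+2t|\le2N+1$, the point $y'$ is an $N$-pit with direction $2d$.

By continuity and compactness, (\ref{eq:pit}) is an open condition.
So some open ball containing $y'$ consists of $N$-pits.
The function $F$ is continuously differentiable on a dense open semialgebraic subset of this ball, and
this subset has finitely many components.
If the gradient vanished on all of them, then $F$ would take finitely many values there.
By continuity it would be constant on the ball, a contradiction.
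\qed

\bigskip
Now assume that $F$ has an $N$-pit for every $N$.
As in \cite{DKW}, we use a coarse scale to enforce constraints and a fine scale to record the cost.
Call a triple $(y,d,e)$ of vectors in $\rz^k$ an \emph{$N$-frame} if the following hold, with all
arguments of $F$ lying in $D$:
\begin{itemize}
\item[(i)] the function $s\mapsto F(y+se)$ is strictly increasing on $[0,1]$;
\item[(ii)] $F(y+td+se)>F(y+e)$ whenever $0\le s\le1$ and $1\le|t|\le N$.
\end{itemize}
Take a pit $y$ with direction $d$ from Lemma~\ref{le:smooth}, and let $e$ be a sufficiently small positive
multiple of $\nabla F(y)$.
Then $e\cdot\nabla F>0$ along the segment $[y,y+e]$, and (ii) holds by compactness.
Both properties survive small perturbations of $(y,d,e)$, so the set of $N$-frames has non-empty interior.
This set is defined by a fixed first-order formula with parameter $N$.
By Proposition~\ref{pr:real}(d), a rational $N$-frame can be found in time polynomial in $\log N$.

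Given a cost circuit from Lemma~\ref{le:circuit}, we compute a rational $4^G$-frame $(y,d,e)$ and output
the objective function
\begin{equation}
\label{eq:red}
f(\xi)~=~F\Bigl(y+E(\xi)\,d+\frac{H(\xi)}{M}\,e\Bigr).
\end{equation}
Since $E$ and $H$ are affine, this is an instance of (\ref{eq:low}), and it is defined for all 0-1 vectors $\xi$.
If $\xi$ is not valid, then $1\le|E(\xi)|\le4^G$, and (ii) gives $f(\xi)>F(y+e)$.
If $\xi$ is valid, then (i) shows that $f(\xi)<F(y+e)$ and that $f(\xi)$ increases strictly with the cost.
The minimizers of $f$ therefore correspond bijectively to the inputs of minimum cost.
Together with Lemma~\ref{le:containment}, this proves the first half of the dichotomy.

\begin{theorem}
\label{th:hard}
If a function $F$ of type (C) or (R) has an $N$-pit for every $N$, then the uniqueness question for
(\ref{eq:low}) is {\class}-complete, even for instances with at most two optimal solutions.
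\qed
\end{theorem}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Tractability of the remaining cases}
\label{sec:easy}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
In this section we fix an integer $N$ for which $F$ has no $N$-pit.
We first treat rational functions and then turn to type (C).
As $D$ need not be convex, we call $F$ \emph{quasi-concave} if $F(y)\ge\min_jF(y_j)$ whenever $y\in D$ is a
convex combination of points $y_1,\ldots,y_l\in D$.
Such a function clearly has no pits.

\begin{lemma}
\label{le:quasi}
A function of type (R) without an $N$-pit is quasi-concave.
\end{lemma}
\proof
Suppose that $y=\sum_{j=1}^l\lambda_jy_j$ is a convex combination with positive weights, and that
$F(y)<c<F(y_j)$ for all $j$.
Put $u_j=(\sum_{i\le j}\lambda_iy_i)/(\sum_{i\le j}\lambda_i)\in\Omega$.
Each $q(u_j)$ is a non-zero polynomial in $y_1,\ldots,y_l$.
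After a small perturbation of these points we may therefore assume that all $u_j$ lie in $D$.
Let $j\ge2$ be the first index with $F(u_j)\le c$.
Then $u_j$ lies between $a=u_{j-1}$ and $b=y_j$, and $F$ exceeds $c$ at both $a$ and $b$.

The function $g(t)=F(a+t(b-a))$ is rational and non-constant, and it is defined on $[0,1]$ up to finitely many points.
Its infimum $\gamma$ on $[0,1]$, possibly $-\infty$, is at most $c$.
Choose $\rho>0$ such that $g$ is defined and larger than $c$ on $[0,\rho]\cup[1-\rho,1]$.
For $\tau\in[0,1]$ with $g(\tau)\le c$, let $Z$ be the set of all $t\in[0,1]$ at which $g$ is undefined or
at most $g(\tau)$.
By Proposition~\ref{pr:real}(b), $Z$ is a union of at most $r$ intervals (possibly points), where $r$ does not depend on $\tau$.
Their total length tends to zero as $g(\tau)$ approaches $\gamma$, because $g$ attains $\gamma$ at most finitely often.

Fix $r+1$ disjoint intervals of the form $[\delta,N\delta]$ inside $(0,\rho)$.
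The distances $|t-\tau|$ with $t\in Z$ form at most $r$ intervals.
For suitable $\tau$, these are so short that each meets at most one of the fixed intervals.
Then some $[\delta,N\delta]$ contains no such distance, and $a+\tau(b-a)$ is an $N$-pit with direction $\delta(b-a)$.
\qed

\bigskip
For type (R) we can now use the known zonotope method \cite{AFLS,OR}.
By quasi-concavity, the minimum is attained at a vertex of the convex hull of the points $v_0+\sum_ix_iv_i$.
Every vertex arises from some $w\in\rz^k$ by setting $x_i=1$ exactly if $w\cdot v_i<0$.
Proposition~\ref{pr:real}(c) lists these vectors, and so we find an optimal solution $x^*$.
To decide uniqueness, we solve the $n$ instances in which one variable $x_i$ is fixed to $1-x^*_i$.

\bigskip
From now on let $F$ be of type (C).
We may assume that the $2^n$ subset sums of $v_1,\ldots,v_n$ are distinct.
Indeed, append a coordinate $2^i$ to $v_i$, replace $\Omega$ by $\Omega\times\rz$, and let $F$ ignore the new
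coordinate; this creates no $N$-pit.
For real $c$ we define the open set
\[ U_c=\{y\in\Omega: F(y)>c\}, \]
and we write $y\sim_cy'$ if the segment $[y,y']$ lies in $U_c$.
By Proposition~\ref{pr:real}(b), there is a constant $r$ such that every $U_c$ has at most $r$ components.
The next lemma is a variant of Tietze's local criterion for convexity; see Valentine \cite{Valentine}.

\begin{lemma}
\label{le:convex}
Every component of $U_c$ is convex.
Hence $y\sim_cy'$ holds exactly if $y$ and $y'$ lie in the same component.
\end{lemma}
\proof
Suppose that a component $K$ is not convex.
Any two points of $K$ are joined by a polygonal path in $K$, and not all such paths can be shortcut to segments.
So there are points $a,z,b$, necessarily not collinear, with $[a,z]\cup[z,b]\subseteq K$ and $[a,b]\not\subseteq U_c$.
Prolong the two segments slightly beyond $a$ and $b$ within $K$, and call the new endpoints $a$ and $b$ again.
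The triangle
\[ T=\{z+s(a-z)+u(b-z):~ s,u\ge0,~ s+u\le1\}~\subseteq~\Omega \]
now contains a point outside $U_c$ with $s+u<1$.

Let $y$ maximize the strictly convex function $\psi=\eps(s^2+u^2)-s-u$ on the compact set $T\setminus U_c$.
This set avoids the sides $s=0$ and $u=0$, and on the third side $\psi\le\eps-1$.
For small $\eps>0$, the point $y$ therefore lies in the relative interior of $T$.
Choose $d\ne0$ parallel to $T$ such that $\psi$ has derivative zero at $y$ in direction $d$.
For all small $t\ne0$ we get $\psi(y+td)>\psi(y)$, and hence $F(y+td)>c\ge F(y)$.
After scaling $d$ down, $y$ is an $N$-pit.
\qed

\bigskip
Our algorithm builds a short list of subset sums with the following property: whenever a translate of the set of all
subset sums lies in $U_c$, the list contains the extreme points of its part in each component.
For a triple $\omega=(y,c,w)\in\rz^k\times\rz\times\rz^k$, call a vector $d$ \emph{$\omega$-allowed} if
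\begin{equation}
\label{eq:allowed}
y+d\in U_c, \qquad\mbox{and}\qquad y\sim_cy+d \mbox{~~implies~~} w\cdot d>0.
\end{equation}

\begin{lemma}
\label{le:ramsey}
There is a constant $m$ with the following property.
For no $\omega$ do there exist vectors $d_1,\ldots,d_m$ such that all their non-empty subset sums, and the
negatives of these sums, are $\omega$-allowed.
\end{lemma}
\proof
Put $l=2N+1$.
By Ramsey's theorem we can choose $m$ such that every coloring of the pairs in $\{0,\ldots,m\}$ with $r^2$
colors has a monochromatic set of size $l+1$.
Suppose that $\omega=(y,c,w)$ and $d_1,\ldots,d_m$ violate the claim.
For $a<b$ let $d_{ab}=d_{a+1}+\cdots+d_b$.
Color $\{a,b\}$ by the ordered pair of components of $U_c$ that contain $y+d_{ab}$ and $y-d_{ab}$.
Let $a_0<\cdots<a_l$ be monochromatic with color $(K^+,K^-)$.

The vector $d=d_{a_0a_l}/l$ is the average of the $l$ vectors $d_{a_{i-1}a_i}$.
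By convexity $K^+$ contains $y+d$, and it also contains $y+ld$.
The same argument applies to $K^-$, so
\[ y+td\in K^+ \mbox{~~and~~} y-td\in K^- \qquad\mbox{for $1\le t\le l$.} \]
If $K^+=K^-$, then this component contains $y$.
Applying (\ref{eq:allowed}) to $\pm d_{a_0a_l}$ gives both $w\cdot d>0$ and $w\cdot d<0$, which is absurd.
If $K^+\ne K^-$, then some point $y'=y+\tau d$ with $|\tau|<1$ lies outside $U_c$.
It lies in $\Omega$ by convexity, so $F(y')\le c$.
But then $y'$ is an $N$-pit with direction $2d$.
\qed

\bigskip
For $0\le i\le n$ and $x\in\bbb^i$ write $s(x)=\sum_{j\le i}x_jv_j$, and let $S_i=\{s(x):x\in\bbb^i\}$.
Call $x\in\bbb^i$ \emph{$\omega$-stable} if $s(x')-s(x)$ is $\omega$-allowed for every $x'\in\bbb^i$ at Hamming
distance between $1$ and $m$ from $x$.
Our list is
\[ L_i=\{s(x):~ x\in\bbb^i \mbox{ is $\omega$-stable for some $\omega$}\}. \]

\begin{lemma}
\label{le:list}
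The sets $L_0,\ldots,L_n$ can be computed in polynomial time.
\end{lemma}
\proof
Suppose that two $\omega$-stable vectors $x$ and $x'$ differ in at least $m$ positions.
The vectors $(1-2x_j)v_j$ for $m$ of these positions then contradict Lemma~\ref{le:ramsey}.
So for each $\omega$, at most $(n+1)^m$ vectors in $\bbb^i$ are $\omega$-stable.

Stability depends on $\omega$ only through the information which signed sums of at most $m$ of the vectors
$v_1,\ldots,v_n$ are $\omega$-allowed.
There are polynomially many such sums, and Proposition~\ref{pr:real}(c) lists all possibilities.
For each possibility we generate the stable vectors for $i=0,1,\ldots,n$ in turn.
Every prefix of a stable vector is stable, so it suffices to test the two extensions of each vector from the
previous round.
\qed

\bigskip
Call a pair $(z,c)\in\rz^k\times\rz$ \emph{$i$-good} if $z+S_i\subseteq U_c$, and define its \emph{signature} as
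\[ \sigma_i(z,c)=\{(s,s')\in L_i\times L_i:~ z+s\sim_cz+s'\}. \]

\begin{lemma}
\label{le:signature}
If $(z,c)$ is $i$-good and $\sigma_i(z',c')=\sigma_i(z,c)$, then $(z',c')$ is $i$-good.
\end{lemma}
\proof
Let $K$ be a component of $U_c$ for which $A=\{s\in S_i:z+s\in K\}$ is non-empty.
Let $s(x)$ be a vertex of the convex hull of $A$.
Choose $w$ with $w\cdot(s'-s(x))>0$ for all other $s'\in A$, and put $\omega=(z+s(x),c,w)$.
For every $x'\ne x$, the point $z+s(x')$ lies in $U_c$ and differs from $z+s(x)$.
If it lies in $K$, then $w\cdot(s(x')-s(x))>0$.
Thus $x$ is $\omega$-stable, and $s(x)\in L_i$.

Consequently, every pair of vertices of the convex hull of $A$, equal or not, belongs to
$\sigma_i(z,c)=\sigma_i(z',c')$.
The translates of these vertices by $z'$ hence lie in a single component of $U_{c'}$.
This component is convex, so it contains $z'+A$.
Since the sets $A$ cover $S_i$, the lemma follows.
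\qed

\bigskip
We now compute the signatures of the $i$-good pairs by dynamic programming.
We have $S_0=L_0=\{0\}$, so a pair is $0$-good exactly if its signature is non-empty.
For $i\ge1$, the pair $(z,c)$ is $i$-good exactly if both $(z,c)$ and $(z+v_i,c)$ are $(i-1)$-good.
By Proposition~\ref{pr:real}(c), we can list all triples
\[ \bigl(\sigma_i(z,c),~\sigma_{i-1}(z,c),~\sigma_{i-1}(z+v_i,c)\bigr) \]
that occur for real $(z,c)$.
We mark the first entry as good whenever the other two are marked as good.
This is correct by Lemma~\ref{le:signature} and induction.
Each round takes polynomial time, as all parameters are subset sums of the input vectors.

For $z+S_i\subseteq\Omega$ let $\Phi_i(z)=\min\{F(z+s):s\in S_i\}$.
Then $(z,c)$ is $i$-good exactly if $c<\Phi_i(z)$.
For two such rational points $z$ and $z'$, we can list the pairs $(\sigma_i(z,c),\sigma_i(z',c))$ over all real $c$.
The marks then tell us whether $\Phi_i(z)$ is smaller than, equal to, or larger than $\Phi_i(z')$.

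Start with $z=v_0$.
For $i=n,\ldots,1$, choose $x_i\in\bbb$ to minimize $\Phi_{i-1}(z+x_iv_i)$, and replace $z$ by $z+x_iv_i$.
The resulting vector $x$ is optimal.
It is the only optimal solution exactly if none of the $n$ comparisons was a tie.
With Theorem~\ref{th:hard} and Lemma~\ref{le:quasi}, we arrive at our main result.

\begin{theorem}
\label{th:main}
Let $F$ be any function of type (C) or (R).
\begin{itemize}
\item[(a)] If $F$ has an $N$-pit for every $N$, then it is {\class}-complete to decide whether an instance of
(\ref{eq:low}) has a unique optimal solution.
\item[(b)] Otherwise, one can find an optimal solution and decide its uniqueness in polynomial time.
\end{itemize}
A function of type (R) falls under (b) if and only if it is quasi-concave.
\qed
\end{theorem}

The condition in (a) is a first-order sentence over the reals, and so it can be decided from a description of $F$.
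It holds whenever $F$ has a strict local minimum along some line.
Examples are all non-concave quadratic polynomials on $\rz^k$, all norms, the function $\max\{y_1,y_2\}$, and the sum of two
ratios with positive denominators.
It also holds for $F(y)=-1/y$, where we may take $y=1/3$ and $d=1$; thus the hyperbolic problem stays hard
with the constant numerator~$1$.
For homogeneous $F$ the data can be scaled to integers.
In this way $y_1y_2$ and $-y_1/y_2$ give back the completeness results of \cite{DKW}
(where one extra variable also removes the constant terms from the two factors).

On the other hand, let $p_1,\ldots,p_l$ with $l\ge2$ be rational points at pairwise Euclidean distance greater than $2$, and consider
\[ F(y)=\max\{0,~1-\|y-p_1\|,~\ldots,~1-\|y-p_l\|\}. \]
This function is not quasi-concave, and yet it falls under (b).
Indeed, all points $y+td$ in (\ref{eq:pit}) must lie in the unit balls around the $p_j$, which bounds $N\|d\|$ from above.
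As $F$ is concave on each ball, $y+d$ and $y-d$ lie in different balls, which bounds $\|d\|$ from below.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Hardness with small coefficients}
\label{sec:small}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
We turn to problem (\ref{eq:sum}) for a rational function $F=p/q$.
The idea that many small denominators can replace one large number appears in Wojtczak \cite{Woj}, who
used reciprocals of primes to prove strong NP-completeness of knapsack problems with rational data.
Here the available fractions are dictated by $F$, and we use finite differences in place of primes.
We write $\Delta g(t)=g(t+1)-g(t)$.

\begin{lemma}
\label{le:line}
If $F$ is not affine (respectively, not a polynomial), then there are $a,e\in\zz^k$ with $q(a)\ne0$ such that
$g(t)=F(a+te)$ is not affine (respectively, not a polynomial).
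\end{lemma}
\proof
Otherwise all these functions $g$ are polynomials of degree at most $\kappa$, where $\kappa=1$ (respectively, $\kappa=\deg p$).
The derivative of $F$ of order $\kappa+1$ at $a$ in direction $e$ is a rational function of $(a,e)$.
It vanishes at all integer pairs with $q(a)\ne0$, and hence identically.
So $F$ is a polynomial of degree at most $\kappa$.
\qed

\begin{lemma}
\label{le:simulate}
Let $Q$ be a given quadratic function of 0-1 variables with integer coefficients. Suppose that
\begin{itemize}
\item[(a)] $F$ is not affine and $Q$ is written in unary, or
\item[(b)] $F$ is not a polynomial and $Q$ is written in binary.
\end{itemize}
Then one can compute in polynomial time an instance of (\ref{eq:sum}) whose objective function equals
$\lambda Q$ plus a constant, for some $\lambda>0$.
Every term depends on at most two variables.
\end{lemma}
\proof
Take $g$ from Lemma~\ref{le:line} and put $\delta=\Delta^2g$.
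This rational function is non-zero, since otherwise $g$ would agree with an affine function at all large integers.
Fix an integer $t_0\ge0$ such that $q(a+te)\ne0$ and $\delta(t)\ne0$ for all $t\ge t_0$.
A \emph{literal} is a variable $x_i$ or its complement $1-x_i$.
For literals $u,v$ and integers $t\ge t_0$ we have
\begin{equation}
\label{eq:gadget}
g(t+u+v)+g(t+1-u)+g(t+1-v)~=~g(t)+2g(t+1)+\delta(t)\,uv.
\end{equation}
Moreover $-uv=u(1-v)+(1-u)(1-u)-1$, and $u=uu$.
So at most six terms represent $\pm\delta(t)$ times any linear or quadratic monomial, up to an additive constant.
Repeating such terms with $t=t_0$ proves case (a).

For case (b), note that $\Delta$ preserves the property of not being a polynomial: a complex pole with
largest real part cannot cancel.
So $\alpha=\delta/|\delta(t_0)|$ is the sum of a polynomial and a non-zero rational function $\beta$ that vanishes at infinity.
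Let $\nu\ge1$ be the degree of the denominator of $\beta$.
Fix an integer $t_1\ge t_0$ such that $\beta$ has no poles and satisfies $|\beta(z)|\le1$ in the half-plane $\mbox{Re}\,z\ge t_1$.

Let $\mu\ge1$ be the least integer that exceeds the degree of $\alpha-\beta$ and satisfies $|C|\le2^\mu$ for all
coefficients $C$ of $Q$.
Then $\Delta^\mu\alpha=\Delta^\mu\beta$ is non-zero and vanishes at infinity, and its denominator has degree at most $(\mu+1)\nu$.
It therefore has fewer than $(\mu+1)\nu$ zeros.
By trial we find an integer $t$ with
\[ t_1+2\mu\le t\le t_1+2\mu+(\mu+1)\nu \qquad\mbox{and}\qquad \eta:=|\Delta^\mu\alpha(t)|>0. \]
The mean value theorem for finite differences gives $\eta=|\beta^{(\mu)}(\theta)|$ for some $\theta\in[t,t+\mu]$.
Cauchy's estimate on the disk of radius $2\mu$ around $\theta$ then yields
\[ \eta~\le~\mu!/(2\mu)^\mu~\le~2^{-\mu}. \]

For $0\le i\le\mu$ write $\alpha(t+i)=n_i/d_i$ in lowest terms with $d_i>0$.
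Since $\alpha$ is fixed and $t=O(\mu)$, the numbers $|n_i|$ and $d_i$ are bounded by a polynomial in $\mu$.
Consider a coefficient $C$ of $Q$.
Expanding the finite difference gives $C\eta=\sum_iC_i\,\alpha(t+i)$ with integers $C_i=\pm C\binom{\mu}{i}$.
Let $r_i\in\{0,\ldots,d_i-1\}$ be the remainder of $C_i$ modulo $d_i$.
Then
\[ r~=~C\eta-\sum_{i=0}^\mu r_i\,\alpha(t+i) \]
is an integer, and $|r|\le1+\sum_i|n_i|$ because $|C\eta|\le1$.
With $\lambda=\eta\,|\delta(t_0)|$, which does not depend on $C$, we obtain
\[ \lambda C~=~r\,|\delta(t_0)|+\sum_{i=0}^\mu r_i\,\delta(t+i). \]
All multipliers and arguments on the right are polynomially bounded.
By (\ref{eq:gadget}), every monomial of $\lambda Q$ is thus represented by polynomially many terms with
polynomially bounded coefficients.
\qed

\bigskip
If $F$ is not a polynomial, we apply Lemma~\ref{le:simulate}(b) to the function $Q$ in (\ref{eq:EHQ}).
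Lemmas~\ref{le:circuit} and~\ref{le:containment} then give {\class}-completeness.
If $F$ is affine, then so is the objective function, and its minimizer is unique exactly if no variable has coefficient zero.

Now let $F$ be a polynomial of degree at least two.
Call a cost circuit \emph{small} if $M$ is supplied in unary.
Lemma~\ref{le:simulate}(a), applied to (\ref{eq:EHQ}), reduces uniqueness for small circuits to uniqueness for (\ref{eq:sum}).
Conversely, after clearing the denominators of $F$ and adding a constant, the objective values of (\ref{eq:sum}) are
polynomially bounded non-negative integers, and so a small circuit computes them.

It remains to compare small circuits with cliques.
The maximum cliques of an $n$-vertex graph are the minimizers of the cost that equals $n-\sum_ix_i$ on cliques and $n+1$ elsewhere.
In the other direction we use the standard consistency graph of a small circuit.
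For every input create a group of two vertices, one for each value.
For every gate create a group with one vertex for each correct assignment to its inputs and output.
Join two vertices from different groups if their assignments do not conflict.
The cliques that meet all groups correspond bijectively to the input vectors.

Give every vertex weight $M$, and add $2^l$ if it belongs to the group of output gate $o_l$ and has $o_l=0$.
With $\Gamma$ groups, a clique meeting all of them has weight $\Gamma M+M-1-h$, and every other clique has weight less than $\Gamma M$.
Finally, replace each vertex by as many pairwise adjacent copies as its weight indicates.
A maximum clique uses all copies of a vertex or none, so the maximum cliques correspond bijectively to the inputs of minimum cost.
This completes the classification.

\begin{theorem}
\label{th:sum}
Let $F$ be a rational function.
The uniqueness question for (\ref{eq:sum}), with integer coefficients in unary, is
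\begin{itemize}
\item[(a)] polynomially solvable if $F$ is affine;
\item[(b)] many-one equivalent to the unique maximum clique problem, and hence in {\logclass}, if $F$ is a polynomial of degree at least two;
\item[(c)] {\class}-complete if $F$ is not a polynomial, even if every term depends on at most two variables.
\qed
\end{itemize}
\end{theorem}

For hyperbolic programs we can shrink the coefficients all the way to $0$ and $1$.
Carry out the reduction for (c) with $F(y)=1/y$ and $g(t)=1/(1+t)$.
By (\ref{eq:gadget}), it produces an objective function $\sum_{j=1}^J1/(1+\Lambda_j)$.
Each $\Lambda_j$ has polynomially many summands, and each summand is a literal or the constant $1$.
Minimizing this function is the same as maximizing $\sum_j\Lambda_j/(1+\Lambda_j)$.

Replace every summand $u$ of every $\Lambda_j$ by a new variable $z$ of its own, and subtract the penalty $J(z-u)^2$.
The $J$ ratios now have coefficients in $\{0,1\}$, and their sum lies in $[0,J)$.
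Hence every maximizer has $z=u$ throughout, and the number of optimal solutions is unchanged.
The total penalty is a quadratic function with polynomially bounded integer coefficients.
For distinct 0-1 variables $z$ and $z'$ we have
\[ \frac{z}{1+z'}=z-\frac{zz'}{2},\qquad
\frac{1}{1+z+z'}=1-\frac{z+z'}{2}+\frac{zz'}{3},\qquad
\frac{1}{1+z}=1-\frac z2. \]
Copies of the first two ratios produce the required products of two variables, with either sign.
What remains is a linear function with half-integral coefficients.
Up to an additive constant, it is a sum of copies of ratios $z/1$ and $1/(1+z)$.
We have proved the following.

\begin{theorem}
\label{th:01}
It is {\class}-complete to decide whether the hyperbolic program
\[ \max_{x\in\bbb^n}~~\sum_{j=1}^J\frac{a_{j0}+\sum_{i=1}^na_{ji}x_i}{1+\sum_{i=1}^nb_{ji}x_i} \]
has a unique optimal solution, even if all coefficients $a_{ji}$ and $b_{ji}$ lie in $\{0,1\}$.
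\qed
\end{theorem}

We close by comparing the two problem classes of \cite{DKW}.
With coefficients in binary, their uniqueness questions are equally hard.
With small integer coefficients they differ, unless $\logclass=\class$: the quadratic question drops into {\logclass},
while sums of ratios keep the full difficulty of {\class}.
Whether the quadratic question is then {\logclass}-complete remains open.
By Theorem~\ref{th:sum}(b), this is the same as the old question about unique maximum cliques.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\end{document}
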